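# A Short Proof of the Wasserstein Bound for Reflected Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected flow matching (RFM) trains a generative flow whose trajectories are confined to a given domain. Its main guarantee states that, on a convex domain, the squared Wasserstein-2 error of an $M$-Lipschitz model is at most $e^{1+2M}$ times the RFM loss. The known proof applies Grönwall's inequality and presupposes that the target velocity field has a flow with the prescribed marginals. We prove the bound by completing one square: after a suitable normalization, the squared distance between two trajectories grows no faster than the loss accumulates. The proof takes two displayed lines and gives the optimal constant $(e^{2M}-1)/(2M)$. The same square also works directly with the conditional flows used in training, so the target flow never has to be constructed.

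## 1 Introduction

Continuous normalizing flows (CNFs) generate data by moving prior samples along a learned ordinary differential equation (ODE) (Chen et al., 2018). Flow matching fits the velocity of this ODE by least squares (Lipman et al., 2023). For data on a constrained domain, Xie et al. (2024) introduced reflected flow matching (RFM), in which a boundary term keeps the samples feasible. Their main theorem, the Wasserstein bound (their Theorem 3.5), converts the regression loss into a guarantee on the generated distribution:

$$
W_2^2(p_1,p_{\theta,1})\le e^{1+2M}\,\mathcal L_{\mathrm{RFM}}(\theta). \tag{1}
$$

Existing proofs of such bounds have two stages. The first obtains trajectories of the target velocity field with the correct marginals. Xie et al. (2024) take these as given, although their existence theorem requires a Lipschitz field and their construction can produce a discontinuous one (Example 4.2). The second stage bounds the growth of the distance between two trajectories in terms of that distance, and then solves the resulting differential inequality.

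In this work, we shorten the second stage and show how to skip the first. Theorem 3.1 proves (1), with the best constant, in exactly the setting of the original proof. Theorem 3.3 gives the same conclusion from the conditional flows alone. Neither proof uses a result of Xie et al. (2024) or any earlier stability estimate.

## 2 Background

### 2.1 Reflected Ordinary Differential Equation

Let $\Omega\subset\mathbb R^d$ be compact and convex. All fields and flows are taken to be Borel measurable. A continuous path $x:[0,1]\to\Omega$ solves the *reflected ODE* with integrable drift $b_t$ if

$$
\mathrm dx_t=b_t\,\mathrm dt+n_t\,\mathrm dl_t .
$$

Here $l$ is continuous and nondecreasing, it grows only when $x_t\in\partial\Omega$, and $n_t$ is an inward unit normal at $x_t$. At a corner, any inward normal is allowed. Such a path has bounded variation, so the ordinary chain rule applies to it.

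Convexity gives $(x_t-z)\cdot n_t\le0$ for every $z\in\Omega$. Hence, for any continuous path $z_t$ in $\Omega$,

$$
(x_t-z_t)\cdot\mathrm dx_t\le (x_t-z_t)\cdot b_t\,\mathrm dt \tag{2}
$$

as measures on $[0,1]$. This is the only property of reflection that we use.

### 2.2 Reflected Flow Matching

A velocity model $v_\theta(x,t)$ defines a *reflected CNF*. This is the solution $Y_t$ of the reflected ODE with drift $v_\theta(Y_t,t)$, started from a sample of the prior $p_0$. Its law at time $t$ is $p_{\theta,t}$. Given a target probability path $p_t$ with velocity field $v_t$, the RFM loss is

$$
\mathcal L_{\mathrm{RFM}}(\theta)=\int_0^1\mathbb E_{x\sim p_t}\|v_t(x)-v_\theta(x,t)\|^2\,\mathrm dt .
$$

Xie et al. (2024) describe the target in two ways. In both, $p_t$ is the law of a random point $X_t$ with $X_0\sim p_0$.

**Marginal flow.** The path $X$ solves the reflected ODE with drift $v_t(X_t)$. Their proof of (1) uses this description.

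**Conditional flows.** A data point $Z$ is drawn, and $X_t=\phi_t(X_0|Z)$ solves the reflected ODE with drift $V_t=v_t(X_t|Z)$. The target velocity is the posterior mean

$$
v_t(x)=\mathbb E[V_t\mid X_t=x]. \tag{3}
$$

Training uses this description.

The error $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|A-B\|^2$ over all couplings of $A\sim\mu$ and $B\sim\nu$.

### 2.3 Existing Proofs

Following the unconstrained argument of Albergo & Vanden-Eijnden (2023, Proposition 3), Xie et al. (2024, Appendix A.3) start $X$ and $Y$ at the same point and differentiate their mean squared distance. They discard the boundary terms by convexity, and then apply Young's and Grönwall's inequalities. We keep their coupling and the sign condition (2), which is classical (Tanaka, 1979).

A second route estimates the unsquared distance, as in the theory of monotone evolution equations (Brezis, 1973). It must handle the zeros of that distance, and then uses Grönwall's inequality and Cauchy–Schwarz. For ODEs without reflection, Stéphanovitch (2026) and Gao & Jiao (2026) give estimates under one-sided Lipschitz conditions. Benton et al. (2024) instead use the Alekseev–Gröbner formula, which requires differentiable flows.

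These arguments all need trajectories of $v_t$. For a rough field, one can derive the continuity equation and invoke the superposition principle (Ambrosio et al., 2005, Theorem 8.2.1). Cont (2026) studies when a confined deterministic flow exists. Alternatively, one can invoke the formula for the derivative of $W_2^2$ along continuity equations (Ambrosio et al., 2005, Theorem 8.4.7), as Maltugueva & Pogodaev (2020) do for constrained dynamics.

## 3 Proposed Method

Write

$$
C_M=\int_0^1e^{2Ms}\,\mathrm ds\le e^{2M},
$$

so that $C_M=(e^{2M}-1)/(2M)$ for $M>0$. For $\delta>0$, define the positive weight $c_t=\delta e^{2Mt}+\int_0^te^{2Ms}\,\mathrm ds$. It satisfies

$$
c_t'=1+2Mc_t,\qquad c_1=C_M+\delta e^{2M}. \tag{4}
$$

We divide the squared distance by $c_t$. The term $2Mc_t$ in (4) cancels the expansion caused by the model, and the term $1$ completes a square. This device comes from linear-quadratic control, where $c_t$ at $\delta=0$ is the controllability Gramian of $\dot x=Mx+u$ (see Brockett, 1970).

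### 3.1 Wasserstein Bound

**Theorem 3.1 (Wasserstein Bound).** *Let $\Omega$ be convex, and let $v_\theta(\cdot,t)$ be $M$-Lipschitz for every $t$. If the target is given by a marginal flow, then*

$$
W_2^2(p_1,p_{\theta,1})\le C_M\,\mathcal L_{\mathrm{RFM}}(\theta)\le e^{1+2M}\,\mathcal L_{\mathrm{RFM}}(\theta). \tag{5}
$$

*Proof.* Take $Y_0=X_0$, and put $D_t=X_t-Y_t$ and $r_t=v_t(X_t)-v_\theta(X_t,t)$. Apply (2) to each path, with the other path as $z_t$. Adding the two inequalities and using the Lipschitz condition gives

$$
D_t\cdot\mathrm dD_t\le D_t\cdot\big(v_t(X_t)-v_\theta(Y_t,t)\big)\,\mathrm dt\le\big(D_t\cdot r_t+M\|D_t\|^2\big)\,\mathrm dt. \tag{6}
$$

By the quotient rule and (4),

$$
\mathrm d\,\frac{\|D_t\|^2}{c_t}\le\Big(\frac{2D_t\cdot r_t}{c_t}-\frac{\|D_t\|^2}{c_t^2}\Big)\mathrm dt=\Big(\|r_t\|^2-\Big\|r_t-\frac{D_t}{c_t}\Big\|^2\Big)\mathrm dt. \tag{7}
$$

Since $D_0=0$, integration gives $\|X_1-Y_1\|^2\le c_1\int_0^1\|r_t\|^2\,\mathrm dt$. Taking expectations gives $W_2^2(p_1,p_{\theta,1})\le c_1\mathcal L_{\mathrm{RFM}}(\theta)$. Let $\delta\to0$. $\square$

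**Remark 3.2.** The proof uses neither compactness of $\Omega$ nor smoothness of its boundary. It also needs no regularity of $v_t$ and no uniqueness of solutions.

### 3.2 From Conditional Flows

Along a conditional flow, the drift $V_t$ equals $v_t(X_t)$ only on average. Under the coupling $Y_0=X_0$ we cannot take this average in (6), because $Y_t$ carries information about $V_t$ beyond that in $X_t$. The remedy is to choose a fresh coupling for each time $t$, under which the two paths depend on each other only through their positions at that time. The tower rule then restores (6) in expectation, and (7) applies unchanged. This gives the following theorem (see Appendix A.1 for the proof).

**Theorem 3.3.** *Let $\Omega$ be compact and convex, and let $v_\theta(\cdot,t)$ be $M$-Lipschitz for every $t$. If the target is given by conditional flows with $\mathbb E\int_0^1\|V_t\|\,\mathrm dt<\infty$, then (5) holds.*

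The integrability condition makes (3) meaningful. It is automatic for the straight conditional flows that RFM uses on convex domains, where $\|V_t\|\le\operatorname{diam}\Omega$.

Relative to the routes of Section 2.3, these proofs save work in three places:

- i) Inequality (7) bounds the derivative by the integrand of the loss alone, so there is no Grönwall step and no final Cauchy–Schwarz step.
- ii) The proof of Theorem 3.1 differentiates only a quadratic function along a single pair of paths. It has no zeros of the distance to treat and no derivative to exchange with an expectation.
- iii) The proof of Theorem 3.3 uses no target flow, continuity equation, Neumann boundary condition or superposition principle.

## 4 Toy Examples

**Example 4.1 (The Constant Is Optimal).** Let $\Omega$ contain the origin in its interior, and let $u$ be a unit vector. Take $p_0$ uniform on the ball of radius $\eta$ about the origin, and set

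$$
v_\theta(x,t)=Mx,\qquad v_t(x)=Mx+\eta e^{-Mt}u .
$$

For small $\eta>0$, neither flow reaches the boundary. With $J=\int_0^1e^{-2Ms}\,\mathrm ds$, we have $X_1=Y_1+\eta e^MJu$ and $\mathcal L_{\mathrm{RFM}}(\theta)=\eta^2J$. The distance $W_2$ is at least the distance between the means, and a translation attains this lower bound. Therefore

$$
W_2^2(p_1,p_{\theta,1})=\eta^2e^{2M}J^2=C_M\,\mathcal L_{\mathrm{RFM}}(\theta).
$$

**Example 4.2 (A Discontinuous Target).** Let $\Omega=[-1,1]$, let $p_0$ be uniform, and let $Z=\pm1$ be a fair sign independent of $X_0$. The conditional flow of Xie et al. (2024, Example 3.6) is $X_t=(1-at)X_0+atZ$, where $a=1-\sigma_{\min}\in(0,1)$. Its drift is $V_t=a(Z-X_t)/(1-at)$.

Given $Z=1$, the point $X_t$ is uniform on $[-1+2at,1]$. Given $Z=-1$, it is uniform on $[-1,1-2at]$. For $0<at<1/2$, equation (3) therefore gives

$$
v_t(x)=\frac{a}{1-at}\Big(\operatorname{sign}(x)\,\mathbf 1\{|x|>1-2at\}-x\Big).
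$$

This field jumps at two interior points, so the existence theorem for Lipschitz fields in Xie et al. (2024) does not supply its flow. Our Theorem 3.3 applies directly.

## 5 Conclusion

The Wasserstein bound for RFM follows from the sign of the reflection term and one completed square. The argument yields the optimal constant, which is smaller than $e^{1+2M}$ by a factor of at least $e\max\{1,2M\}$. Recoupling at each time carries it over to the conditional flows that define the training target.

**Limitations.** When a marginal flow is given, our proof shortens the known energy argument and rests on the same coupling and sign condition. Completing the square amounts to Young's inequality with a time-dependent parameter. The unsquared route of Section 2.3 can also produce $C_M$, so we make no priority claim for that constant. As in the original theorem, the domain is convex, time is continuous, and the existence of the model's own flow is part of the hypothesis, since it defines $p_{\theta,t}$.

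## A Theoretical Results

### A.1 Proof of Theorem 3.3

We bound $W_2^2$ from above by the cost of a coupling that is optimal at one instant. This is a standard device in optimal transport (Ambrosio et al., 2005; see Alfonsi & Jourdain, 2018, for a treatment with random variables). The proof relies on three textbook facts:

- Optimal couplings exist on a compact set.
- Random vectors have regular conditional distributions.
- The indefinite integral of a Bochner integrable function is differentiable almost everywhere, with that function as its derivative. We use this in the space $L^1(\mathbb P)$.

Put $U_t=v_\theta(Y_t,t)$, $R=\operatorname{diam}\Omega$ and $w(t)=W_2^2(p_t,p_{\theta,t})$. The drift $U$ is integrable along each path, and its values along two paths differ by at most $MR$. Hence $\mathbb E\int_0^1\|U_t\|\,\mathrm dt<\infty$.

**Regularity of the paths.** Let $x$ solve the reflected ODE with drift $b$. For $s<t$, put $m=\max_{\tau\in[s,t]}\|x_\tau-x_s\|$. Integrating (2) with the constant path $z=x_s$ gives $m^2\le2m\int_s^t\|b_\tau\|\,\mathrm d\tau$, so

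$$
\|x_t-x_s\|\le2\int_s^t\|b_\tau\|\,\mathrm d\tau. \tag{8}
$$

Thus $x$ is absolutely continuous. Apply (2) to the constant paths in a countable dense subset of $\Omega$, and use Fubini's theorem. For almost every $t$, we obtain almost surely

$$
(X_t-z)\cdot(\dot X_t-V_t)\le0,\qquad (Y_t-z)\cdot(\dot Y_t-U_t)\le0\qquad\text{for all }z\in\Omega. \tag{9}
$$

By (8) and the third fact, for almost every $t$ the difference quotients of $X$ and $Y$ converge in $L^1(\mathbb P)$ to $\dot X_t$ and $\dot Y_t$. These statements concern each process separately, so the exceptional times do not depend on how the processes are coupled.

**The coupling at time $t$.** Fix $t$, and draw $(x,y)$ from an optimal coupling of $p_t$ and $p_{\theta,t}$. Then draw $(X_0,Z)$ from its conditional law given $X_t=x$. Independently, draw $Y_0$ from its conditional law given $Y_t=y$. Both processes keep their laws. With $D_s=X_s-Y_s$, it follows that

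$$
w(s)\le\mathbb E\|D_s\|^2\quad\text{for all }s,\qquad\text{with equality at }s=t. \tag{10}
$$

Combining (8) and (10),

$$
w(s)-w(t)\le2R\,\mathbb E\|D_s-D_t\|\le4R\,\Big|\int_t^s\mathbb E\big(\|V_\tau\|+\|U_\tau\|\big)\,\mathrm d\tau\Big| .
$$

The last expression is symmetric in $s$ and $t$ and does not depend on the coupling. Hence $w$ is absolutely continuous.

**Completing the square.** Take $t\in(0,1)$ outside the exceptional times, such that $w'(t)$ exists and $V_t,U_t$ are integrable. Almost every $t$ qualifies. Use the coupling at time $t$. By its construction and (3),

$$
\mathbb E[V_t\mid X_t,Y_t]=v_t(X_t). \tag{11}
$$

In the identity

$$
\frac{\|D_s\|^2-\|D_t\|^2}{s-t}=(D_s+D_t)\cdot\frac{D_s-D_t}{s-t},
$$

the first factor is bounded and converges pointwise as $s\to t$, while the second converges in $L^1(\mathbb P)$. So $s\mapsto\mathbb E\|D_s\|^2$ has derivative $2\,\mathbb E[D_t\cdot\dot D_t]$ at $t$. By (10), this function touches $w$ from above at $t$, so their derivatives there agree.

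Let $r_t=v_t(X_t)-v_\theta(X_t,t)$. Use (9) with $z=Y_t$ and $z=X_t$ respectively, then (11), and then the Lipschitz condition:

$$
\tfrac12w'(t)\le\mathbb E\big[D_t\cdot(V_t-U_t)\big]=\mathbb E\big[D_t\cdot\big(v_t(X_t)-v_\theta(Y_t,t)\big)\big]\le\mathbb E\big[D_t\cdot r_t+M\|D_t\|^2\big].
$$

Since $w(t)=\mathbb E\|D_t\|^2$, equation (4) gives, exactly as in (7),

$$
\frac{\mathrm d}{\mathrm dt}\frac{w(t)}{c_t}\le\mathbb E\Big[\frac{2D_t\cdot r_t}{c_t}-\frac{\|D_t\|^2}{c_t^2}\Big]\le\mathbb E\|r_t\|^2=\mathbb E_{x\sim p_t}\|v_t(x)-v_\theta(x,t)\|^2 .
$$

Integrating from $w(0)=0$ yields $w(1)\le c_1\mathcal L_{\mathrm{RFM}}(\theta)$. Letting $\delta\to0$ proves (5). $\square$
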